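# Universal Sufficiency in Simulation-Based Inference via Hashed Projections and Batched Discrepancies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much an observer must publish about $n$ independent observations when the simulator to be calibrated has not yet been chosen. We construct one deterministic statistic that is asymptotically sufficient for every regular $p$-parameter simulator at once: the posterior given the statistic merges in total variation with the full-data posterior. Its length is $\frac p2\log_2 n+\omega_n$ bits for any $\omega_n\to\infty$. A bounded $\omega_n$ is impossible even for a summary designed for a single simulator. An explicit randomized version is differentially private, is decoded by batched simulation, and detects a misspecified simulator. Finite-precision additive sketches cannot be universally sufficient with $O(\log n)$ bits. We also determine, with its sharp constant, the number of additional bits required at a small fixed Kullback–Leibler loss.

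## 1 Introduction

Mechanistic simulators are the working models of cosmology, epidemiology and many other sciences. Their likelihoods are rarely available, so simulation-based inference (SBI) calibrates them by comparing simulated and observed data, usually through a summary statistic (Sisson et al., 2018; Cranmer et al., 2020). The summary limits the quality of every later step.

Most theory concerns summaries designed for a given simulator (Fearnhead and Prangle, 2012). Since one real number of unlimited precision can encode a whole sample, the size of a summary is best measured in bits. For a known $p$-parameter family, Hayashi and Tan (2018) showed that approximate sufficient statistics have optimal length $\frac p2\log_2 n$ to first order. Bansal et al. (2026) obtained the same rate for posterior recovery in SBI. In both works the encoder knows the model.

Observers, however, often publish before the model exists. Blocker and Meng (2013) and de Heide (2026) describe obstacles to reducing data before their use is known. Two kinds of general-purpose summary are available. An auxiliary model of growing dimension gives efficient estimates (Gallant and Long, 1997), but reporting its coefficients in the usual way costs about $\frac12\log_2 n$ bits each. Averages of $2p+1$ random features are short and give posterior consistency (Wieck-Sosa and Shalizi, 2026), but consistency does not imply that the posterior has the right center and spread on the scale $n^{-1/2}$.

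Farahi et al. (2026) analyze a particularly simple division of labor. The observer publishes regression coefficients, and the modeler weights parameter draws by a batched residual discrepancy. The raw data are never shared. The resulting pseudo-posterior generally concentrates on a manifold, and the authors identify this loss of resolution as the main limitation of the approach. Their work raises the question of whether a short summary, chosen without knowledge of the simulator, must lose information.

We show that asymptotically it need not. For any sequence of budgets, a single statistic is asymptotically sufficient for every regular simulator that admits *any* asymptotically sufficient summary within that budget (Theorem 3.4). The mechanism is that a simulator predicts the leading digits of all projection coefficients from only $p$ numbers. It is therefore enough to publish a few trailing digits of many coefficients, together with a checksum that singles out the right prediction. We then compute the cost at a fixed accuracy. If $k$ projections leave at most $\kappa k^{-\gamma}$ of the standardized score variance unexplained, a posterior loss $\varepsilon$ requires

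$$
\frac p2\log_2 n+(1+o(1))\,\frac{\gamma+1}{2\log 2}\left(\frac{\kappa(\gamma+1)}{2\varepsilon}\right)^{1/\gamma}
$$

bits, as $n\to\infty$ and then $\varepsilon\to0$, and this many suffice (Theorem 4.4).

The constructions use known coding ideas. Hashing and modular reduction for a better-informed decoder go back to Slepian and Wolf (1973), Wyner and Ziv (1976) and Zamir et al. (2002). Compression without a common prior is studied by Juba et al. (2011) and, with deterministic colorings, by Haramaty and Sudan (2016). Lemma 4.2 adapts the Poisson constructions of Li and El Gamal (2018) and Li and Anantharam (2021), and our noise allocation is classical reverse water-filling. Smith (2011) showed that privacy is compatible with efficiency for a given estimator. To our knowledge, simultaneous sufficiency at the optimal length and the sharp cost of not knowing the simulator are new.

Section 2 defines releases and their losses. Section 3 proves universal sufficiency and gives the explicit construction. Section 4 treats fixed accuracy, Section 5 revisits an example of Farahi et al., and Section 6 discusses limitations. Proofs are in Appendix A.

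## 2 Problem Setup

**Observed data and projection coefficients.** The sample $\mathcal D=(Z_1,\dots,Z_n)$ consists of i.i.d. pairs $Z_i=(X_i,Y_i)$. After a fixed injective transformation we take $Z_i\in[0,1]^{d+1}$. Let $1,\phi_1,\phi_2,\dots$ be the orthonormal tensor cosine basis, ordered by largest frequency. Then $|\phi_j|\le A:=2^{(d+1)/2}$, and the basis spans an algebra that is dense in the continuous functions. Put

$$
\widehat\beta_j=\frac1n\sum_{i=1}^n\phi_j(Z_i).
$$

These coefficients determine the normal equations of every regression among the features. A superscript $k$ denotes the first $k$ coordinates.

**Simulator.** A simulator consists of laws $P_\theta$, $\theta\in\Theta=[0,1]^p$, and a prior density $\pi_0$.

**Assumption 2.1 (Regularity).** The prior density is continuous and positive on $\Theta$. The laws have densities $f_\theta$ with respect to some $\sigma$-finite measure. The map $\theta\mapsto\sqrt{f_\theta}\in L^2$ is defined and continuously differentiable on a neighborhood of $\Theta$. On $\Theta$ it is injective and has injective derivative.

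We call such a simulator *regular*. It has a centered score $\ell_\theta$ and a continuous, positive definite Fisher information $\mathcal I_\theta$. Write $\beta_j(\theta)=\mathbb E_\theta\phi_j$ and $\Sigma_k(\theta)=\operatorname{Cov}_\theta(\phi^k)$. The Jacobian of $\beta^k$ is $\dot\beta^k=\mathbb E_\theta[\phi^k\ell_\theta^\top]$.

**Releases and losses.** A *release* is a variable $T\in\{1,\dots,m_n\}$ computed from $\mathcal D$, an independent public seed $U$, and possibly private randomness. Its length is $\log_2m_n$ bits. It is *deterministic* if it depends on $\mathcal D$ alone. With $\theta$ drawn from the prior and $\Pi$ denoting the posterior, define

$$
\mathcal L_n^{\rm TV}=\mathbb E\,\|\Pi(\cdot\mid\mathcal D)-\Pi(\cdot\mid T,U)\|_{\rm TV},\qquad
\mathcal L_n^{\rm KL}=\mathbb E\,\mathrm{KL}\big(\Pi(\cdot\mid\mathcal D)\,\|\,\Pi(\cdot\mid T,U)\big).
$$

When the mutual information $I(\theta;\mathcal D)$ is finite, $\mathcal L_n^{\rm KL}=I(\theta;\mathcal D)-I(\theta;T,U)$. Information is measured in nats. A sequence of releases is *asymptotically sufficient* for a simulator if $\mathcal L_n^{\rm TV}\to0$.

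**Batch discrepancy and pseudo-posterior.** Suppose the modeler has recovered approximate coefficients $\widetilde\beta$, with unavailable entries set to zero. Because the features span an algebra, $\Sigma_k(\theta)$ is a fixed matrix polynomial in finitely many $\beta_j(\theta)$. Evaluate this polynomial at $\widetilde\beta$, take the positive semidefinite part, and add $k^{-1}I_k$ to obtain $\widetilde S_k$. For a batch of $M$ draws from $P_\theta$, set

$$
R_{M,\theta}=\frac1M\sum_{i=1}^M\phi^k(Z_i^{\rm sim})-\widetilde\beta^k,\qquad
\pi_{k,M}(\mathrm d\theta)\propto\pi_0(\theta)\,\mathbb E_{\rm sim}\!\left[e^{-\frac n2R_{M,\theta}^\top\widetilde S_k^{-1}R_{M,\theta}}\right]\mathrm d\theta .
$$

This is a vector version of the pseudo-posterior of Farahi et al. (2026), and it is computed by the same self-normalized weighting of prior draws.

## 3 Theoretical Results

We first show that accurately recovered coefficients determine the posterior. We then show how few bits are needed to recover them.

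### 3.1 Posterior Recovery from Projections

**Lemma 3.1.** *For a regular simulator there are $c,C>0$ and $k_1$ such that, for all $\theta,\theta'\in\Theta$:*

1. *$|\beta_j(\theta)-\beta_j(\theta')|\le C|\theta-\theta'|$ for every $j$.*
2. *$|\beta^k(\theta)-\beta^k(\theta')|_\infty\ge c|\theta-\theta'|$ for every $k\ge k_1$.*
3. *Put $S_k=\Sigma_k+k^{-1}I_k$, $J_k=\dot\beta^{k\top}S_k^{-1}\dot\beta^k$ and $\ell_{k,\theta}=\dot\beta^{k\top}S_k^{-1}(\phi^k-\beta^k)$. As $k\to\infty$, $J_k\to\mathcal I_\theta$ and $\ell_{k,\theta}\to\ell_\theta$ in $L^2(P_\theta)$.*

**Lemma 3.2.** *Let the data come from an interior point $\theta$ of a regular simulator. Suppose that $\sqrt n(\widetilde\beta_j-\widehat\beta_j)\to0$ in probability for each $j$, and that $M/n\to\infty$. Then*

$$
\lim_{k\to\infty}\limsup_{n\to\infty}\ \mathbb E_\theta\|\pi_{k,M}-\Pi(\cdot\mid\mathcal D)\|_{\rm TV}=0. \tag{1}
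$$

### 3.2 Universal Sufficiency

Under any regular simulator, the rounded coefficients are likely to lie in a connected lattice set with roughly $n^{p/2}$ points. The observer does not know this set. The next lemma gives one map that is nearly injective on all such sets. Connectivity refers to nearest neighbors.

**Lemma 3.3 (Coloring).** *Let $\mathcal B\subset\mathbb Z^K$ be finite, $m\ge1$ and $\delta\in(0,1)$. There is a map $\chi:\mathcal B\to\{1,\dots,m\}$ such that $|\chi(\mathcal A)|\ge(1-\delta)|\mathcal A|$ for every connected $\mathcal A\subset\mathcal B$ with*

$$
\log_2|\mathcal B|\le|\mathcal A|\le m\,(32K^2)^{-1/\delta}.
$$

**Theorem 3.4 (Universal sufficiency).** *Let $(m_n)$ be any sequence of positive integers. There are deterministic releases $T_n^\star$, with at most $m_n$ values, such that the following are equivalent for every $p$ and every regular $p$-parameter simulator:*

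1. *$T_n^\star$ is asymptotically sufficient.*
2. *Some sequence of releases with $m_n$ values, possibly randomized and designed for this simulator, is asymptotically sufficient.*
3. *$m_n/n^{p/2}\to\infty$.*

The statistic depends on neither the simulator nor its prior. The budget in part 3 is the one needed to publish $p$ numbers to precision $o(n^{-1/2})$.

### 3.3 An Explicit Release and Batched Decoding

Lemma 3.3 is an existence statement. With a public seed there is a direct construction. Fix $p$ and integers $K=K_n\to\infty$ with $K\le\log n$.

**Release.** The observer privately draws independent standard Laplace variables $E_j$ and computes

$$
q_j=\lfloor K\sqrt n\,\widehat\beta_j+2AE_j\rfloor,\qquad j\le K.
$$

The seed specifies a hash function $\chi$ on $\mathbb Z^K$ whose values are pairwise independent uniform strings of $\lceil\frac p2\log_2n\rceil+K$ bits. The observer publishes

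$$
T=\big(q\bmod K^3,\ \chi(q)\big).
$$

The length is $\frac p2\log_2n+O(K\log K)$, and $K$ may grow arbitrarily slowly.

**Decoding.** The modeler draws $n_\theta=\lceil n^{p/2}\rceil$ parameters $\theta_i$ from the prior and simulates a batch of size $n$ at each, with coefficients $\widehat\beta^K_{(i)}$. Let $x_i$ be the integer vector nearest to $K\sqrt n\,\widehat\beta^K_{(i)}$ among those with the published residues. The decoder returns the first $x_i$ with $\chi(x_i)=\chi(q)$ and sets $\widetilde\beta=x_i/(K\sqrt n)$. If there is none, it reports *no match* and sets $\widetilde\beta=0$.

**Theorem 3.5 (Explicit universal release).** *The release is $K^2/\sqrt n$-differentially private. For every regular $p$-parameter simulator:*

1. *If the data come from $P_\theta$ with $\theta$ interior, the decoder returns $q$ with probability tending to one, and (1) holds whenever $M/n\to\infty$.*
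2. *If the data come from a fixed law outside $\{P_\theta:\theta\in\Theta\}$, the decoder reports no match with probability tending to one.*

### 3.4 Additive Sketches

Call a release *additive* if $T=\sum_i\psi_n(Z_i,U)$ in an abelian group of order $m_n$. For example, take a fixed number of bounded features, random or learned from simulations, and round each to $O(\log n)$ binary digits. Their sums over the sample form an additive release of length $O(\log n)$.

**Proposition 3.6.** *If a sequence of additive releases is asymptotically sufficient for every regular one-parameter simulator, then $\log m_n/\log n\to\infty$.*

A universally sufficient additive sketch must therefore exceed the optimal length by an unbounded factor.

## 4 Optimal Length at Fixed Accuracy

Theorem 3.4 allows the excess length to diverge arbitrarily slowly. We now determine the accuracy that a fixed excess buys. The relevant quantity is the residual variance in the regression of the standardized score on the first $k$ features,

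$$
r_k(\theta)=\min_{F\in\mathbb R^{p\times k}}\mathbb E_\theta\big|\mathcal I_\theta^{-1/2}\ell_\theta-F(\phi^k-\beta^k(\theta))\big|^2 .
$$

**Assumption 4.1 (Simulator class).** Fix $p$, $k_0\ge p$ and $L,\kappa,\gamma>0$. The class $\mathcal S$ consists of the regular $p$-parameter simulators with uniform prior and Lebesgue densities for which $\beta^{k_0}$ is injective on $\Theta$ and

$$
\mathcal I_\theta\preceq LI_p,\qquad r_k(\theta)\le\kappa k^{-\gamma}\qquad(\theta\in\Theta,\ k\ge k_0).
$$

For bounded densities and standardized scores in a cosine Sobolev ball of order $s$, the last condition holds with $\gamma=2s/(d+1)$.

Let $b^\star(\varepsilon)$ be the infimum of the numbers $b$ for which one sequence of releases satisfies $\log_2m_n\le\frac p2\log_2n+b$ for all large $n$, and $\limsup_n\mathcal L_n^{\rm KL}\le\varepsilon$ for every simulator in $\mathcal S$.

The first lemma turns a noisy summary into a finite release. Its reference density $\mu$ may depend on the simulator, although the release does not.

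**Lemma 4.2.** *Let $V$ have a positive conditional density $g(\cdot\mid\mathcal D)$ on $\mathbb R^K$. For each $m$ there is a release with $m$ values, depending only on $g$ and $m$, with the following property. For every simulator with $I(\theta;\mathcal D)<\infty$, every positive probability density $\mu$ and every $N>0$,*

$$
\mathcal L_n^{\rm KL}\le I(\theta;\mathcal D)-I(\theta;V)+\frac Nm+2\,\mathbb E\log\left(1+\frac{g(V\mid\mathcal D)}{N\mu(V)}\right). \tag{2}
$$

The second is one half of the expansion of Clarke and Barron (1994), which we prove under our assumptions.

**Lemma 4.3.** *For a regular simulator with uniform prior, $I(\theta;\mathcal D)$ is finite and*

$$
I(\theta;\mathcal D)\le\frac p2\log\frac n{2\pi e}+\frac12\mathbb E\log\det\mathcal I_\theta+o(1).
$$

**Theorem 4.4 (Cost of not knowing the simulator).** *As $\varepsilon\to0$,*

$$
b^\star(\varepsilon)=(1+o(1))\,\frac{\gamma+1}{2\log2}\left(\frac{\kappa(\gamma+1)}{2\varepsilon}\right)^{1/\gamma}.
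$$

*For a release designed for a single member of $\mathcal S$, an excess of $O(\log(1/\varepsilon))$ bits suffices.*

**Remarks.** (i) The lower bound covers all releases, including those that do not use the coefficients $\widehat\beta_j$. It is witnessed by a simulator that does not change with $n$. (ii) The optimal release uses order $\varepsilon^{-1/\gamma}$ coefficients. Publishing them at precision $n^{-1/2}$ would take order $\varepsilon^{-1/\gamma}\log n$ bits. The theorem replaces this product by a sum.

## 5 Illustrative Example: A Nonlinear Scaling Relation

Consider the test model of Farahi et al. (2026), with its Gaussian prior restricted to a box:

$$
\log X\sim\mathcal N(\theta_1/5,\,1/4),\qquad Y\mid X\sim\mathcal N(\theta_0X+\theta_1\log X,\,1).
$$

For a published line $y=a_0+a_1x$, their mean residual is

$$
\theta_1^2/5+(\theta_0-a_1)e^{\theta_1/5+1/8}-a_0 .
$$

It vanishes on a curve, which is the degeneracy they observe.

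The model is identifiable, since the law of $X$ determines $\theta_1$ and the conditional mean then determines $\theta_0$. Its square-root density is continuously differentiable in $L^2$. Its Fisher information is $\mathbb E[ww^\top]+\operatorname{diag}(0,4/25)$ with $w=(X,\log X)^\top$, which is positive definite. Theorems 3.4 and 3.5 therefore recover the full posterior from $\log_2n+\omega_n$ bits.

This is the space occupied by the slope and intercept when they are reported to precision $o(n^{-1/2})$. The same release also serves any other regular two-parameter simulator proposed later, including one whose parameters do not affect the regression line at all.

## 6 Discussion and Conclusion

An observer who does not know the simulator can attain asymptotic sufficiency under exactly the same condition on length as one who does. At a fixed loss, the additional cost is bounded in $n$ and is governed by how well the features approximate the score. Batched discrepancies both decode the explicit release and recover the posterior.

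The results concern independent observations and a fixed parameter dimension. Convergence is pointwise in the simulator, and a slowly growing excess length gives slow convergence. The deterministic statistic is not claimed to be computable efficiently, and the explicit decoder uses about $n^{p/2}$ batches. Finally, decoding relies on the simulator predicting the leading digits of the coefficients. Under fixed misspecification the decoder detects the failure but does not supply a best-fitting parameter. The optimal length for that task remains to be determined.

## Appendix A. Proofs

Constants $c,C$ may change from line to line and may depend on the simulator. We use the following facts.

**Normal approximation.** The Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1) requires differentiability in quadratic mean, nonsingular information, a continuous positive prior density, and uniformly consistent tests against the complement of each neighborhood of $\theta$. Lemma 3.1(2) and Chebyshev's inequality supply the tests. Hence, for interior $\theta$,

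$$
\mathbb E_\theta\big\|\Pi(\cdot\mid\mathcal D)-\mathcal N(\theta+\xi_n/\sqrt n,\ \mathcal I_\theta^{-1}/n)\big\|_{\rm TV}\to0,\qquad
\xi_n=\frac{\mathcal I_\theta^{-1}}{\sqrt n}\sum_i\ell_\theta(Z_i). \tag{3}
$$

Let $\bar\theta(T,U)$ be the vector of marginal medians of $\Pi(\cdot\mid T,U)$. If $\mathcal L_n^{\rm TV}\to0$, then (3) gives

$$
\sqrt n\,(\bar\theta(T,U)-\theta)-\xi_n\to0 \tag{4}
$$

in probability, with $\theta$ drawn from the prior.

**Comparison with a decoder.** We have $\Pi(\cdot\mid T,U)=\mathbb E[\Pi(\cdot\mid\mathcal D)\mid T,U]$. By convexity and the triangle inequality, every probability measure $\rho$ computed from $(T,U)$ satisfies

$$
\mathcal L_n^{\rm TV}\le2\,\mathbb E\|\Pi(\cdot\mid\mathcal D)-\rho\|_{\rm TV}. \tag{5}
$$

**Information and estimation.** Let $X$ be real with finite variance and let $G$ be an independent standard normal. Guo et al. (2005) show that $I(X;\sqrt sX+G)$ has derivative $\frac12\mathbb E\operatorname{Var}(X\mid\sqrt sX+G)$ in $s$. This derivative is nonincreasing, so

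$$
\mathbb E\operatorname{Var}(X\mid X+\sqrt vG)\le2v\,I(X;X+\sqrt vG). \tag{6}
$$

### Proof of Lemma 3.1

Part 1 follows from $|\beta_j(\theta)-\beta_j(\theta')|\le2A\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\|_2$.

If part 2 fails, there are $\theta_k\ne\theta_k'$ with $|\beta^k(\theta_k)-\beta^k(\theta_k')|_\infty<|\theta_k-\theta_k'|/k$. Along a subsequence, $\theta_k\to\theta$, $\theta_k'\to\theta'$, and the direction of $\theta_k-\theta_k'$ tends to a unit vector $u$. All coefficients agree at $\theta$ and $\theta'$, so $P_\theta=P_{\theta'}$ and $\theta=\theta'$. Continuous differentiability then gives $\mathbb E_\theta[\phi_j\,u^\top\ell_\theta]=0$ for every $j$. The score is centered and the basis spans a dense subspace of $L^2(P_\theta)$, so $u^\top\ell_\theta=0$. This contradicts $\mathcal I_\theta\succ0$.

For part 3, fix $u\in\mathbb R^p$. The function

$$
a\mapsto\mathbb E_\theta\big(u^\top\ell_\theta-a^\top(\phi^k-\beta^k)\big)^2+|a|^2/k
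$$

is minimized at $a=S_k^{-1}\dot\beta^ku$, with value $u^\top(\mathcal I_\theta-J_k)u$. By density this minimum tends to zero, which proves both limits. ∎

### Proof of Lemma 3.2

Fix $k\ge k_1$ and put $w_n=\sqrt n(\widetilde\beta^k-\beta^k(\theta))$. First treat $w_n$ and $\widetilde S_k$ as deterministic, with $w_n\to w$ and $\widetilde S_k\to S_k$. At the parameter $\theta+h/\sqrt n$, the scaled discrepancy is

$$
\sqrt n\big(\beta^k(\theta+h/\sqrt n)-\beta^k(\theta)\big)-w_n+\sqrt n\,e,
$$

where $e$ is the centered batch error. Since $M/n\to\infty$, the expected weight tends to $\exp\{-\frac12(\dot\beta^kh-w)^\top S_k^{-1}(\dot\beta^kh-w)\}$.

For large $|h|$, Lemma 3.1(2) bounds the sup norm of the nonrandom part below by $c|h|/2$. Hoeffding's inequality gives $\Pr(\sqrt n|e|_\infty>c|h|/4)\le2ke^{-c'|h|^2}$. The expected weight is thus at most $Ce^{-c''|h|^2}$. By dominated convergence, the pseudo-posterior of $h$ converges in total variation to $\mathcal N(J_k^{-1}\dot\beta^{k\top}S_k^{-1}w,\ J_k^{-1})$.

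For the actual data, $\widetilde S_k\to S_k$ in probability and $w_n=\sqrt n(\widehat\beta^k-\beta^k(\theta))+o_P(1)$ is tight. The pseudo-posterior of $h$ is therefore within $o_P(1)$ in total variation of

$$
\mathcal N\Big(n^{-1/2}\sum_iJ_k^{-1}\ell_{k,\theta}(Z_i),\ J_k^{-1}\Big).
$$

For every $n$, the $L^2$ distance between this mean and $\xi_n$ equals $\|J_k^{-1}\ell_{k,\theta}-\mathcal I_\theta^{-1}\ell_\theta\|_{L^2(P_\theta)}$. Lemma 3.1(3) and (3) now give (1). ∎

### Proof of Lemma 3.3

Color the points independently and uniformly. A connected set of size $N$ is the range of a walk of $2(N-1)$ steps around a spanning tree, so there are at most $|\mathcal B|(2K)^{2N}$ such sets.

Reveal the colors of one such set in order. Given the past, each color repeats an earlier one with probability at most $N/m\le(32K^2)^{-1/\delta}$. The probability of more than $\delta N$ repetitions is therefore at most $2^N(32K^2)^{-N}$.

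Since $|\mathcal B|\le2^N$, the probability of a failure at size $N$ is at most $2^{-N}$. The sum over the finitely many admissible $N\ge1$ is less than one. ∎

### Proof of Theorem 3.4

*Construction.* Put $\delta_K=K^{-3K}$ and $\Gamma(K)=K(3K^2)^K(32K^2)^{1/\delta_K}$. By a diagonal argument, choose $K=K_n\to\infty$ with $K\le\log n$ and the following property. For each $p$ with $m_n/n^{p/2}\to\infty$, eventually $m_n\ge n^{p/2}\Gamma(K)$.

Apply Lemma 3.3 with $\mathcal B=\{-n,\dots,n\}^K$, $m=m_n$ and $\delta=\delta_K$. Define

$$
q=\lfloor K\sqrt n\,\widehat\beta^K\rfloor,\qquad T_n^\star=\chi(q).
$$

For large $n$ we always have $q\in\mathcal B$. For the remaining $n$, let $T_n^\star$ be constant.

*Part 3 implies part 1.* Fix the simulator and consider

$$
\mathcal A=\{x\in\mathbb Z^K:\ |x-K\sqrt n\,\beta^K(\theta)|_\infty\le K^2\text{ for some }\theta\in\Theta\}.
$$

For large $n$ this is a subset of $\mathcal B$. It is connected, because the lattice points of each cube are connected and the cubes of sufficiently close parameters share a lattice point.

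By Lemma 3.1(1), there are at most $Cn^{p/2}$ centers $K\sqrt n\beta^K(\theta)$ such that every other center is within sup distance $K$ of one of them. Hence $|\mathcal A|\le Cn^{p/2}(3K^2)^K$. By Lemma 3.1(2) and connectedness, $|\mathcal A|\ge c\sqrt n\ge\log_2|\mathcal B|$. Thus Lemma 3.3 applies to $\mathcal A$ for large $n$.

Choose one representative in $\mathcal A$ for each color in $\chi(\mathcal A)$. Let $\widehat q$ be the representative of $T_n^\star$, or zero if there is none. At most $\delta_K|\mathcal A|$ points of $\mathcal A$ are not representatives.

Let $\mathcal E$ be the event $|q-K\sqrt n\beta^K(\theta)|_\infty\le K^2$. Chebyshev's inequality gives $\Pr(\mathcal E^c)\le KA^2/(K-1)^2$. By Lemma 3.1(2), the event $\mathcal E\cap\{q=x\}$ confines $\theta$ to a set of diameter at most $CK/\sqrt n$, so it has probability at most $CK^pn^{-p/2}$. Therefore

$$
\Pr(\widehat q\ne q)\le C/K+C\delta_K(3K^2)^KK^p\to0 .
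$$

Lemma 3.2 applies to $\widetilde\beta=q/(K\sqrt n)$ at every interior $\theta$. Total variation is bounded, so (1) also holds after averaging over the prior. Replacing $q$ by $\widehat q$ changes this average by $o(1)$ and makes $\pi_{k,M}$ a function of $T_n^\star$. Apply (5), let $n\to\infty$, and then let $k\to\infty$.

*Part 1 implies part 2.* This is immediate.

*Part 2 implies part 3.* Suppose $\mathcal L_n^{\rm TV}\to0$ and $m_n\le C_0n^{p/2}$ along a subsequence. Fix $\delta\in(0,1)$, take an independent $G\sim\mathcal N(0,I_p)$, and put $\widetilde\theta=\theta+(\xi_n+\delta G)/\sqrt n$.

Let $\mathcal C_U$ be the union of the cubes of side $4\delta/\sqrt n$ centered at $\bar\theta(t,U)$, $t\le m_n$. Its volume is at most $C_0(4\delta)^p$. By (4),

$$
\Pr(\widetilde\theta\in\mathcal C_U)\ge\Pr(|G|_\infty\le1)-o(1).
$$

For each $\theta$, the central limit theorem and Scheffé's lemma show that the law of $\xi_n+\delta G$ converges in total variation to $\mathcal N(0,\mathcal I_\theta^{-1}+\delta^2I_p)$. These normal densities are at most $Ce^{-c|x|^2}$, uniformly in $\theta$ and $\delta$. Since $\pi_0$ is bounded, the law of $\widetilde\theta$ is within $o(1)$ in total variation of a law with density at most $C_1$, where $C_1$ does not depend on $\delta$.

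As $\widetilde\theta$ is independent of $U$, we obtain $\Pr(|G|_\infty\le1)\le C_0C_1(4\delta)^p$. This is false for small $\delta$. ∎

### Proof of Theorem 3.5

Replacing one observation changes $K\sqrt n\widehat\beta^K$ by at most $2AK^2/\sqrt n$ in $\ell_1$ norm. The density of the vector with Laplace noise therefore changes by a factor of at most $\exp(K^2/\sqrt n)$. Rounding and hashing preserve this privacy bound.

The vectors $q,x_1,\dots,x_{n_\theta}$ are jointly independent of $\chi$. For any data law, the probability that some $x_i\ne q$ matches the checksum is thus at most $2^{1-K}$. It remains to decide whether $q$ occurs among the $x_i$.

Under $P_\theta$, with probability at least $1-e^{-cK^p}$ some $\theta_i$ is within $K/\sqrt n$ of $\theta$. Take the first such $i$. With probability $1-O(1/K)$, all the $E_j$ and all coordinates of $\sqrt n(\widehat\beta^K-\beta^K(\theta))$ and $\sqrt n(\widehat\beta^K_{(i)}-\beta^K(\theta_i))$ are at most $K$ in absolute value. Lemma 3.1(1) then gives

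$$
|q-K\sqrt n\,\widehat\beta^K_{(i)}|_\infty\le CK^2<K^3/2,
$$

so $x_i=q$. On correct decoding, $\sqrt n|\widetilde\beta_j-\widehat\beta_j|\le(1+2A|E_j|)/K$, and Lemma 3.2 applies.

Now let the data law $P$ lie outside the model. By compactness, there are $k$ and $a>0$ with $|\beta^k(\theta)-\mathbb E_P\phi^k|_\infty\ge3a$ for all $\theta\in\Theta$. With probability at least $1-2kn_\theta e^{-cn}$, every $\widehat\beta^k_{(i)}$ is within sup distance $a$ of $\beta^k(\theta_i)$. Also $q^k/(K\sqrt n)\to\mathbb E_P\phi^k$ in probability. But $x_i=q$ requires $|q/(K\sqrt n)-\widehat\beta^K_{(i)}|_\infty\le K^2/(2\sqrt n)\to0$. The probability that this happens for some $i$ tends to zero. ∎

### Proof of Proposition 3.6

Suppose $m_n\le n^a$ along a subsequence. Fix an integer $k>2a$ and distinct points $z_0,\dots,z_k$. For data supported on these points, let $N=(N_1,\dots,N_k)$ count $z_1,\dots,z_k$. Given $U$, the release is a constant plus a homomorphism of $N\in\mathbb Z^k$.

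The box $\{0,\dots,\lceil n^{a/k}\rceil\}^k$ has more than $m_n$ points, so the kernel contains a nonzero vector of norm $o(\sqrt n)$. Some integer multiple $w$ of it satisfies $\sqrt n\le|w|_\infty\le2\sqrt n$. Along a further subsequence, one fixed $j$ has $|w_j|\ge\sqrt n$ with probability at least $1/k$ over $U$.

Take the regular simulator $P_\theta(z_i)\propto\exp(\theta\mathbf 1\{i=j\})$ with uniform prior. Here $\xi_n=(N_j-\mathbb E_\theta N_j)/(\sqrt n\,\mathcal I_\theta)$ and $\mathcal I_\theta\le1/4$. Fix $\theta$ and a seed with $|w_j|\ge\sqrt n$. The counts $x$ and $x+w$ give the same release, while their values of $\xi_n$ differ by at least $4$. The left side of (4) has absolute value at least $2$ at one of them.

There are at least $n^{k/2}$ such pairs with $|x-\mathbb E_\theta N|_\infty\le\sqrt n$, and each point belongs to at most two pairs. By Stirling's formula, every count within sup distance $3\sqrt n$ of $\mathbb E_\theta N$ has probability at least $cn^{-k/2}$. Hence the left side of (4) is at least $2$ in absolute value with probability bounded away from zero, a contradiction. ∎

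### Proof of Lemma 4.2

Let the seed be a unit-rate Poisson process $(v_i,t_i)$ on $\mathbb R^K\times(0,\infty)$, with independent uniform labels in $\{1,\dots,m\}$. Let $Q$ minimize $t_i/g(v_i\mid\mathcal D)$, and release its label.

Given $\mathcal D$, the points $(v_i,t_i/g(v_i\mid\mathcal D))$ form a Poisson process with intensity $g(v\mid\mathcal D)\,\mathrm dv\,\mathrm dt$. Thus $V=v_Q$ has density $g$, and $t_Q/g(V\mid\mathcal D)$ is standard exponential and independent of $(V,\mathcal D)$. Moreover,

$$
I(\theta;V)\le I(\theta;Q,U)\le I(\theta;T,U)+H(Q\mid T,U).
$$

Put $a_i=(1+t_i/(N\mu(v_i)))^{-2}\le1$, so that $\mathbb E\sum_ia_i=N$. Bound $H(Q\mid T,U)$ by the cross-entropy of the distribution proportional to $a_i$ on the points labeled $T$. The labels are independent of $Q$ and of the points, so Jensen's inequality gives

$$
H(Q\mid T,U)\le\mathbb E\log\Big(1+\frac{\sum_ia_i}{m\,a_Q}\Big)\le\frac Nm+\mathbb E\log\frac1{a_Q}.
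$$

Jensen's inequality over the exponential variable bounds the last term by the last term of (2). ∎

### Proof of Lemma 4.3

Let $\pi(\cdot\mid\mathcal D)$ be the posterior density and put $X_n=\log(n^{-p/2}\pi(\theta\mid\mathcal D))$. Then $I(\theta;\mathcal D)=\frac p2\log n+\mathbb EX_n$.

The simulator is Lipschitz in Hellinger distance, so the laws of $(\theta,\mathcal D)$ and $(\theta+u,\mathcal D)$ differ by at most $C\sqrt n|u|$ in total variation. The set where $\pi(\cdot\mid\mathcal D)>e^tn^{p/2}$ has volume at most $e^{-t}n^{-p/2}$. Averaging over $u\in[0,\delta/\sqrt n]^p$ gives $\Pr(X_n>t)\le C\delta+e^{-t}\delta^{-p}$. Taking $\delta=e^{-t/(p+1)}$ yields $\Pr(X_n>t)\le Ce^{-t/(p+1)}$, uniformly in $n$.

Let $[x]_t$ denote truncation to $[-t,t]$, and let $\rho_n$ be the posterior density after rescaling the parameter by $\sqrt n$. Then

$$
\mathbb EX_n\le\mathbb E\int\rho_n[\log\rho_n]_t+Ce^{-t/(p+1)}.
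$$

The function $x\mapsto x[\log x]_t$ is Lipschitz and the integral is translation invariant. By (3), we may replace $\rho_n$ by the $\mathcal N(0,\mathcal I_\theta^{-1})$ density with error $o(1)$. Letting $t\to\infty$ proves the claim. ∎

### Proof of Theorem 4.4: Upper Bounds

Fix a large integer $K$. Put $D_j=(j/(K+1))^{\gamma+1}$ for $0\le j\le K+1$, and $s_j^2=D_j/(1-D_j)$ for $1\le j\le K$. Add $I_K/n$ to the sample covariance of $\phi^K$, and let $\widehat C$ be the lower triangular Cholesky factor of the result. We apply Lemma 4.2 to

$$
V=\widehat\beta^K+n^{-1/2}\,\widehat C\operatorname{diag}(s_j)\,G,\qquad G\sim\mathcal N(0,I_K).
$$

This channel does not depend on the simulator.

Fix a member of $\mathcal S$. The matrix $\Sigma_K(\theta)$ is positive definite, because $P_\theta$ has a Lebesgue density and a nonconstant trigonometric polynomial has null level sets. Let $C_\theta$ be its Cholesky factor, and put

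$$
\Omega_\theta=C_\theta\operatorname{diag}\big((1-D_j)^{-1}\big)C_\theta^\top,\qquad J_\theta=\dot\beta^{K\top}\Omega_\theta^{-1}\dot\beta^K.
$$

Given $\theta$, the vector $\zeta_n=\sqrt n(V-\beta^K(\theta))$ converges in law to $\mathcal N(0,\Omega_\theta)$. Each of its moments is bounded uniformly in $n$ and $\theta$.

**Step 1: information lost by the channel.** Let $u_j^\top$ be the rows of $C_\theta^{-1}\dot\beta^K\mathcal I_\theta^{-1/2}$. They are the coefficients of the standardized score on the Gram–Schmidt orthonormalized features. Hence $\sum_ju_ju_j^\top\preceq I_p$ and $r_k=p-\sum_{j\le k}|u_j|^2$. The matrix

$$
\Xi_\theta=I_p-\mathcal I_\theta^{-1/2}J_\theta\mathcal I_\theta^{-1/2}=I_p-\sum_{j\le K}(1-D_j)u_ju_j^\top
$$

is positive semidefinite. Summation by parts, with $r_0=p$, gives

$$
\operatorname{tr}\Xi_\theta=\sum_{k=0}^K(D_{k+1}-D_k)r_k
\le pD_{k_0}+\frac{\kappa(\gamma+1)}{(K+1)^{\gamma+1}}\sum_{k=1}^K\Big(1+\frac1k\Big)^\gamma .
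$$

The right side is $(1+o(1))\kappa(\gamma+1)K^{-\gamma}$ as $K\to\infty$, uniformly over $\mathcal S$.

In particular, $J_\theta\succ0$ for large $K$. Thus $\beta^K$ is injective with full-rank Jacobian, and the compactness argument of Lemma 3.1(2) shows that it is bi-Lipschitz. Let $\widehat\theta$ be a measurable minimizer over $t\in\Theta$ of $(V-\beta^K(t))^\top\Omega_t^{-1}(V-\beta^K(t))$. Comparison with $t=\theta$ gives $\sqrt n|\widehat\theta-\theta|\le C|\zeta_n|$.

At an interior $\theta$, $n$ times this criterion at $\theta+h/\sqrt n$ equals $(\zeta_n-\dot\beta^Kh)^\top\Omega_\theta^{-1}(\zeta_n-\dot\beta^Kh)+o_P(1)$, uniformly for bounded $h$. Therefore $\sqrt n(\widehat\theta-\theta)$ converges to $\mathcal N(0,J_\theta^{-1})$ in law and in all moments.

Bound the conditional differential entropy of $\theta$ given $V$ by its cross-entropy against $\mathcal N(\widehat\theta,(nJ_{\widehat\theta})^{-1})$. This yields

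$$
I(\theta;V)\ge\frac p2\log\frac n{2\pi e}+\frac12\mathbb E\log\det J_\theta-o(1).
$$

Lemma 4.3 and the inequality $\det(I_p-\Xi_\theta)\ge1-\operatorname{tr}\Xi_\theta$ now give

$$
\limsup_n\,[I(\theta;\mathcal D)-I(\theta;V)]\le(1+o(1))\,\tfrac12\kappa(\gamma+1)K^{-\gamma}. \tag{7}
$$

**Step 2: length.** Let $\nu_t$ be the density of $\mathcal N(\beta^K(t),\Omega_t/n)$, and take $\mu=\int_\Theta\nu_t\,\mathrm dt$. Direct calculation gives

$$
\log\frac{g(V\mid\mathcal D)}{\nu_\theta(V)}=R_K+\log\frac{\det C_\theta}{\det\widehat C}+\frac12\zeta_n^\top\Omega_\theta^{-1}\zeta_n-\frac12|G|^2,
$$

where $R_K=\frac12\sum_{j=1}^K\log(1/D_j)\le(\gamma+1)(K+1)/2$. The determinant term tends to zero in probability. By Hoeffding's inequality it is bounded above outside an event of probability $Ce^{-cn}$, and it is always at most $C\log n$.

Choose a cube $\mathcal Q\subset\Theta$ of side $n^{-1/2}$ containing $\theta$, centered at $\theta$ whenever possible. Jensen's inequality gives

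$$
\log\frac{\nu_\theta(V)}{\mu(V)}\le\frac p2\log n+n^{p/2}\int_{\mathcal Q}\log\frac{\nu_\theta(V)}{\nu_t(V)}\,\mathrm dt .
$$

The last term is at most $C(1+|\zeta_n|^2)$. For interior $\theta$, its integrand at $t=\theta+h/\sqrt n$ is $\frac12h^\top J_\theta h-h^\top\dot\beta^{K\top}\Omega_\theta^{-1}\zeta_n+o_P(1)$, uniformly over the cube. The term therefore converges in probability to $\operatorname{tr}J_\theta/24\le pL$.

It follows that $\log(g/\mu)-\frac p2\log n\le F_n$, where the positive parts of $F_n$ are bounded in $L^2$. Moreover, $F_n$ converges in law to a variable that is at most $R_K+pL+\frac12(X-X')$, where $X$ and $X'$ are possibly dependent $\chi^2_K$ variables.

Take $N=n^{p/2}\exp(R_K+pL+K^{3/4})$ and $m=\lceil Ne^{\sqrt K}\rceil$. With $a=K^{-1/2}$ we have $\log(1+e^x)\le e^{ax}/a$, and Cauchy–Schwarz gives

$$
\mathbb Ee^{a(X-X')/2}\le(1-4/K)^{-K/4}=O(1).
$$

The last two terms of (2) thus have upper limit $O(\sqrt Ke^{-K^{1/4}})=o(K^{-\gamma})$, uniformly over $\mathcal S$. Also

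$$
\log m\le\tfrac p2\log n+\tfrac{\gamma+1}2K+o(K).
$$

For any $\eta>0$, take $K=\lceil(1+\eta)(\kappa(\gamma+1)/(2\varepsilon))^{1/\gamma}\rceil$. By (7), the limiting loss is at most $\varepsilon$ when $\varepsilon$ is small. This proves the upper bound on $b^\star$.

**Step 3: a known simulator.** Let $\widehat\theta$ be the estimator of Step 1 computed without added noise, so that $\Omega_\theta=\Sigma_K(\theta)$ and $\operatorname{tr}\Xi_\theta=r_K$. Apply Lemma 4.2 to $V=\widehat\theta+sG/\sqrt n$, where $G\sim\mathcal N(0,I_p)$ and $s^2=\varepsilon/(2pL)$. The same cross-entropy argument bounds the limiting channel loss by $\frac12\mathbb E\log\det(\mathcal I_\theta(J_\theta^{-1}+s^2I_p))$, which is at most $\varepsilon/2$ for large $K$.

Take $\mu$ to be standard normal. Then $g\le(\sqrt n/s)^p$, and $\mathbb E[1/\mu(V)]$ is bounded for large $n$. The choices $N=C(\sqrt n/s)^p/\varepsilon$, with $C$ large, and $m=\lceil4N/\varepsilon\rceil$ give limiting loss at most $\varepsilon$. The excess length is $O(\log(1/\varepsilon))$. ∎

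### Proof of Theorem 4.4: Lower Bound

Put $K=(\kappa(\gamma+1)/(2\varepsilon))^{1/\gamma}$ and fix $\eta\in(0,1/2)$. In this proof $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$, uniformly in $n$ and over the simulators constructed below. We write $o_n(1)$ for terms that, at fixed $K$, are uniformly bounded and tend to zero pointwise as $n\to\infty$. Such terms remain $o_n(1)$ after integration.

**Step 1: a random simulator.** Let

$$
\mathcal J=\{j\in\mathbb N:\eta K<j\le K/\eta\},\qquad \lambda_j=(1-\eta)\kappa\gamma j^{-\gamma-1},\qquad \Lambda=\sum_{j\in\mathcal J}\lambda_j=O(K^{-\gamma}).
$$

Let $Q_t$ have Lebesgue density proportional to $\exp(\sum_jt_j\phi_j)$, with $j$ ranging over $\{1,\dots,p\}\cup\mathcal J$. For $j\in\mathcal J$, independently draw uniform signs $\sigma_j$ and uniform $a_j\in[-K^{-2},K^{-2}]$. With $\alpha=K^{-\gamma-4}$, define a simulator with uniform prior by $P_\theta=Q_{t(\theta)}$, where

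$$
t_j(\theta)=\alpha\theta_j\quad(j\le p),\qquad t_j(\theta)=a_j+\alpha\sigma_j\sqrt{\lambda_j}\,\theta_1\quad(j\in\mathcal J).
$$

The offsets $a_j$ hide the signs even from an observer who knows the data law.

All these densities lie in $[1-u,1+u]$ with $u=O(1/K)$. Every variance under $Q_t$ is therefore between $1-u$ and $1+u$ times its Lebesgue value. Up to centering, the first score coordinate is $\alpha(\phi_1+\sum_{j\in\mathcal J}\sigma_j\sqrt{\lambda_j}\phi_j)$, and the others are $\alpha\phi_2,\dots,\alpha\phi_p$. For large $K$ and all $k\ge p$, it follows that

$$
(1-u)\alpha^2I_p\preceq\mathcal I_\theta\preceq(1+u)(1+\Lambda)\alpha^2I_p,\qquad
r_k\le\frac{1+u}{1-u}\sum_{j\in\mathcal J,\,j>k}\lambda_j\le\kappa k^{-\gamma}.
$$

Also $\|\dot\beta^p-\alpha I_p\|\le2u\alpha$, so $|\beta^p(\theta)-\beta^p(\theta')|\ge\alpha|\theta-\theta'|/2$. Every simulator in this family thus belongs to $\mathcal S$.

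Minimum-distance estimation from $\widehat\beta^p$ has mean squared error $O(\alpha^{-2}/n)$. The Gaussian maximum-entropy bound therefore gives $I(\theta;\mathcal D)\ge\frac p2\log n-O(\log K)$.

Suppose a sequence of releases is admissible in the definition of $b^\star(\varepsilon)$ with excess $b$. Let $\mathcal G_n$ be the set of $(a,\sigma)$ for which $\mathcal L_n^{\rm KL}\le(1+\eta)\varepsilon$. Then $\Pr(\mathcal G_n)\to1$. Let $H_n(t)$ be the entropy $H(T\mid U)$ when the data law is $Q_t$. On $\mathcal G_n$,

$$
\int_\Theta H_n(t(\theta))\,\mathrm d\theta\le\log m_n-I(\theta;T,U)\le b\log2+O(\log K). \tag{8}
$$

**Step 2: accurate coefficients require entropy.** Fix $t$, and let $W_j=\sqrt n(\widehat\beta_j-\mathbb E_{Q_t}\phi_j)$. Put $v=1+\eta$. Using independent standard normals, define auxiliary observations

$$
\widetilde W_1=W_1+\sqrt{v/2}\,G_1,\qquad \widetilde W_j=W_j+\sqrt{v/(2\Lambda)}\,G_j\quad(j\in\mathcal J).
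$$

The Gaussian channel bound gives $I(W;\widetilde W)\le(1+u)(1+|\mathcal J|\Lambda)/v=o(K)$. By the chain rule,

$$
I(W;T,U,\widetilde W)\le H_n(t)+o(K).
$$

Put $e_j=W_j-\mathbb E[W_j\mid T,U,\widetilde W]$ and $D_j(t)=\mathbb Ee_j^2\le1+u$. These depend on the simulator only through $t$.

Let $W'$ be $(W_j)_{j\in\mathcal J}$ plus independent $\mathcal N(0,I/K)$ noise. Its densities $g_n$ are bounded by $\bar g=(K/(2\pi))^{|\mathcal J|/2}$. By the central limit theorem they converge pointwise to a normal density with covariance at least $(1-u)I$. Fatou's lemma, applied to $g_n\log(\bar g/g_n)\ge0$, shows that $W'$ has differential entropy at least $\frac12|\mathcal J|\log(2\pi e(1-u))-o_n(1)$. Its conditional entropy given $(T,U,\widetilde W)$ is at most $\frac12\sum_{j\in\mathcal J}\log(2\pi e(D_j+1/K))$.

Write $D_j'=\min(1,D_j+1/K)$, and note that $D_j+1/K\le(1+O(1/K))D_j'$. Data processing gives

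$$
H_n(t)\ge\frac12\sum_{j\in\mathcal J}\log(1/D_j')-o(K)-o_n(1).
$$

Define

$$
\psi(x)=\min_{0<D\le1}\tfrac12\big(\log(1/D)+xD\big)=
\begin{cases}x/2,&x\le1,\\(1+\log x)/2,&x>1.\end{cases}
$$

With $w=(1-\eta)\kappa\gamma K^{-\gamma-1}$ we have $\lambda_j/w=(K/j)^{\gamma+1}$, and hence

$$
H_n(t)\ge\sum_{j\in\mathcal J}\psi\big((K/j)^{\gamma+1}\big)-\frac1{2w}\sum_{j\in\mathcal J}\lambda_jD_j(t)-o(K)-o_n(1). \tag{9}
$$

**Step 3: small posterior loss forces accurate coefficients.** Fix $(a,\sigma)$ and an interior $\theta$, and put $\Delta=W_1+\sum_{j\in\mathcal J}\sigma_j\sqrt{\lambda_j}W_j$. The map $\vartheta\mapsto\alpha^{-1}\sqrt n\,[\mathcal I_\theta(\vartheta-\theta)]_1$ sends the normal law in (3) to one with mean $\Delta$ and variance at most $(1+u)(1+\Lambda)\le v$. Follow this map by independent normal noise that raises the variance to $v$.

Let $\mu$ and $\rho$ be the images of $\Pi(\cdot\mid\mathcal D)$ and $\Pi(\cdot\mid T,U)$ under this kernel. Put $\nu=\mathcal N(\Delta,v)$, $\nu_0=\mathcal N(0,v)$ and $\tau=\|\mu-\nu\|_{\rm TV}$. By (3), $\mathbb E\tau\to0$. We claim that for $\delta\in(0,1)$,

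$$
\mathrm{KL}\big(\nu\,\|\,(1-\delta)\rho+\delta\nu_0\big)\le\mathrm{KL}(\mu\|\rho)+\log\frac1{1-\delta}+\tau\log\frac1{\tau\delta}+C\sqrt\tau\,(1+\Delta^2). \tag{10}
$$

To see this, split $\nu=\nu_1+\nu_2$ with $\nu_1=\nu\wedge\mu$. Apply the log-sum inequality, pairing $\nu_1$ with $(1-\delta)\rho$ and $\nu_2$ with $\delta\nu_0$. Both $\nu_2$ and $\mu-\nu_1$ have mass $\tau$. For the first pair,

$$
\int\log\frac{\mathrm d\nu_1}{\mathrm d\rho}\,\mathrm d\nu_1\le\mathrm{KL}(\mu\|\rho)-\int\log\frac{\mathrm d(\mu-\nu_1)}{\mathrm d\rho}\,\mathrm d(\mu-\nu_1)\le\mathrm{KL}(\mu\|\rho)-\tau\log\tau .
$$

For the second, $\nu_2\le\nu$ and Cauchy–Schwarz give

$$
\int\log\frac{\mathrm d\nu_2}{\mathrm d\nu_0}\,\mathrm d\nu_2\le\sqrt\tau\,\Big\|\log\frac{\mathrm d\nu}{\mathrm d\nu_0}\Big\|_{L^2(\nu)}\le C\sqrt\tau\,(1+\Delta^2).
$$

This proves (10).

The variable $\widetilde\Delta=\widetilde W_1+\sum_{j\in\mathcal J}\sigma_j\sqrt{\lambda_j}\widetilde W_j$ equals $\Delta$ plus independent $\mathcal N(0,v)$ noise. Since $\rho$ is a function of $(T,U)$, the expected left side of (10) bounds $I(\Delta;\widetilde\Delta\mid T,U)$ from above. Take $\delta=(\mathbb E\tau+1/n)/4$, and note that $\mathbb E\Delta^4$ is bounded in $n$. Data processing yields

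$$
I(\Delta;\widetilde\Delta\mid T,U)\le\mathbb E_\theta\mathrm{KL}\big(\Pi(\cdot\mid\mathcal D)\,\|\,\Pi(\cdot\mid T,U)\big)+o_n(1).
$$

Apply (6) conditionally on $(T,U)$. Conditioning on $\widetilde W$ in place of $\widetilde\Delta$ can only reduce the estimation error, so

$$
\mathcal M_n(t,\sigma):=\mathbb E\Big(e_1+\sum_{j\in\mathcal J}\sigma_j\sqrt{\lambda_j}\,e_j\Big)^2\le2v\,\mathbb E_\theta\mathrm{KL}\big(\Pi(\cdot\mid\mathcal D)\,\|\,\Pi(\cdot\mid T,U)\big)+o_n(1).
$$

We always have $\mathcal M_n\le\operatorname{Var}\Delta\le v$. Average over $(a,\sigma,\theta)$, using this bound outside $\mathcal G_n$, to obtain

$$
\mathbb E\mathcal M_n(t,\sigma)\le2(1+\eta)^2\varepsilon+o_n(1).
$$

Let $t^\circ=(\alpha\theta,a)$, which is independent of $\sigma$. Given $(\theta,\sigma)$, passing from $t^\circ$ to $t$ shifts each $a_j$ by at most $\alpha$. The laws of $(t,\sigma)$ and $(t^\circ,\sigma)$ thus differ by $O(\alpha K^3)=o(\varepsilon)$ in total variation. Averaging $\mathcal M_n(t^\circ,\sigma)$ over the signs removes the cross terms and leaves $D_1(t^\circ)+\sum_{j\in\mathcal J}\lambda_jD_j(t^\circ)$. Using the total variation bound twice, we conclude that

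$$
\mathbb E\sum_{j\in\mathcal J}\lambda_jD_j(t)\le2(1+\eta)^2\varepsilon+o(\varepsilon)+o_n(1). \tag{11}
$$

**Step 4: combination.** Integrate (9) over $\theta$ and over $(a,\sigma)\in\mathcal G_n$. Use (8) and (11), and let $n\to\infty$. Since $\varepsilon/w=(\gamma+1)K/(2\gamma(1-\eta))$,

$$
\frac{b\log2}{K}\ge\int_\eta^{1/\eta}\psi(x^{-\gamma-1})\,\mathrm dx-\frac{(1+\eta)^2}{1-\eta}\cdot\frac{\gamma+1}{2\gamma}-o(1).
$$

Finally,

$$
\int_0^\infty\psi(x^{-\gamma-1})\,\mathrm dx=\frac{\gamma+1}2+\frac{\gamma+1}{2\gamma}.
$$

Letting $K\to\infty$ and then $\eta\to0$ gives $\liminf_{\varepsilon\to0}b^\star(\varepsilon)\log2/K\ge(\gamma+1)/2$. ∎
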